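\documentclass{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\K}{{\mathbb K}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Poly}{{\mathcal P}}
\newcommand{\Oh}{{\mathcal O}}
\newcommand{\mm}{{\mathfrak m}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\hyps}[1]{\ref{hyp} (1--#1)}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title{Minimal Perturbations to Singular Roots of Parameterized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $p$ sufficiently smooth real or holomorphic equations in $m \ge p$ unknowns, the minimal perturbation to a root is asymptotically equal in size to that for the Taylor polynomial of degree $k$, provided the polynomial at the root avoids an explicit closed set. For $k=1$ this means the Jacobian is onto. The condition is necessary if the estimate, with its terms of degree $k$ frozen, is to hold for every parameterization. Holomorphic equations satisfy it for some $k$ exactly when their roots have codimension $p$. For square holomorphic systems of corank $c \ge 2$, the least such $k$ is at least $(c-1)^2+2$ and generically at most $c^2$.
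\end{abstract}

\begin{keywords}
parametric optimization, perturbation analysis, singular roots, error bounds
\end{keywords}

\begin{AMS}
90C31, 26B10, 32B10, 41A29, 58K40
\end{AMS}

\section{Introduction}

How far must a solution move when its equations are perturbed, if the Jacobian is rank deficient there? When the Jacobian is onto, Grcar \cite{Grcar} proved that the smallest move is asymptotically equal to the one for the linearized equations. This paper treats singular roots by replacing the linearization with a Taylor polynomial, and it determines exactly which degree is needed.

The equations are real and $k$ times continuously differentiable, or holomorphic, and they do not outnumber the unknowns. The answer depends on a closed set $\Sigma_k$ of polynomial maps, which for $k=1$ consists of the rank deficient matrices. If the Taylor polynomial at the root is outside $\Sigma_k$, then the three equivalences of \cite{Grcar} extend to degree $k$ (theorems \ref{thm:first}, \ref{thm:second}, \ref{thm:third}). If it is inside, then for some parameterization no estimate that ignores changes to the terms of degree $k$ is correct, even within a constant factor (theorem \ref{thm:converse}).

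The holomorphic case is the substantial one. Some degree suffices exactly when the roots have the expected dimension. The closest earlier estimates, by Binyamini and Novikov \cite{BN}, require the degree to reach the multiplicity of the root, which is at least $2^c$ if the Jacobian has corank $c$. For generic square systems of corank $c\ge2$ the true degree is between $(c-1)^2+2$ and $c^2$ (theorems \ref{thm:upper}, \ref{thm:lower}).

\section{Approach}

\subsection{Introduction}

Let $\K$ be $\R$ or $\C$. The equations are $F(y,x)=0$, with unknowns $y \in \K^m$, parameters $x \in \K^n$, values in $\K^p$, and a root $(y_0,x_0)$. Throughout,
\[
m \ge p \ge 1, \qquad s = m-p+1, \qquad k \ge 1 .
\]
Perturbations are measured by any norm $\|\cdot\|$ on $\K^m$, while $|\cdot|$ is the Euclidean norm. The quantity to be estimated is
\begin{equation}\label{eqn:mu}
\mu_F(x) = \inf_{y \,:\, F(y,x)=0} \|y-y_0\| ,
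\end{equation}
which is $\infty$ when there are no roots. The standard of accuracy is recalled in section \ref{sec:relations}, the hypothesis that replaces surjectivity is formulated in section \ref{sec:order}, and the simplified problems are listed in section \ref{sec:truncations}.

\subsection{Equivalence Relations}\label{sec:relations}

Both relations are taken from \cite{Grcar}.

\begin{definition}[Asymptotic equality, differential equivalence]
Nonnegative functions $\phi,\psi$ are asymptotically equal at $x_0$, written $\phi \sim \psi$, if for each $\epsilon>0$ they are finite and satisfy $(1-\epsilon)\psi \le \phi \le (1+\epsilon)\psi$ on some neighborhood of $x_0$. They are differentially equivalent if $\phi(x)-\psi(x) = o(|x-x_0|)$.
\end{definition}

\subsection{Maps That Are Onto to Order $k$}\label{sec:order}

Let $\Poly_k$ be the space of polynomial maps $\K^m \to \K^p$ of degree at most $k$. The homogeneous part of $P$ of degree $i$ is $P^{[i]}$, and $\Poly_k$ is normed by $|P| = \max_i \max_{|z|\le 1} |P^{[i]}(z)|$. The $k$-jet of a map $g$ at $a$ is
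\[
j^k_a g\,(z) = \sum_{i=0}^k \frac{1}{i!}\, D^i g(a)\, z^i \;\in\; \Poly_k .
\]
When $\K=\C$, ``analytic'' and ``of class $C^k$'' both mean holomorphic.

A matrix fails to be onto when it annihilates a subspace of dimension $s$. The following definition allows that subspace to bend.

\begin{definition}[Collapsing maps]\label{def:collapse}
An analytic map $g$ from a neighborhood of $0 \in \K^m$ to $\K^p$, with $g(0)=0$, is collapsing if it sends some $\K$-analytic submanifold $M \ni 0$ of dimension $s$ into a half-line $\{\eta w : \eta \ge 0\}$, $w \in \K^p$. The set $\Sigma_k \subseteq \Poly_k$ is the closure of the set of jets $j_0^k g$ of collapsing maps.
\end{definition}

Over $\C$ the open mapping theorem shows that a collapsing map simply vanishes on $M$ near $0$. The set $\Sigma_k$ is invariant under analytic changes of coordinates that fix $0 \in \K^m$, and under invertible linear maps of $\K^p$. Truncation carries $\Sigma_{k+1}$ into $\Sigma_k$.

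\begin{definition}[Order of a root]
A $C^k$ map $f$ with $f(y_0)=0$ is onto to order $k$ at $y_0$ if $j^k_{y_0} f \notin \Sigma_k$. For infinitely differentiable $f$, the least such $k$, or $\infty$, is the order $\kappa$ of the root.
\end{definition}

\begin{lemma}[First order, and the real field]\label{lem:low}
\begin{enumerate}
\item $\Sigma_1$ consists of the linear maps that are not onto.
\item Let $\K=\R$ and $k \ge 2$. Then $P \in \Sigma_k$ if and only if $P(0)=0$ and there are a unit vector $\lambda$ and an $s$-dimensional subspace $\Pi \subseteq \ker DP(0)$ with
\begin{equation}\label{eqn:index}
\lambda^T DP(0)=0, \qquad \lambda^T D^2P(0)(v,v) \ge 0 \quad \mbox{for all } v \in \Pi .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g$ be collapsing and let $\Pi$ be the tangent space of $M$ at $0$. For $v \in \Pi$ both $\pm Dg(0)v$ lie in the half-line, so $Dg(0)v=0$. Hence $Dg(0)$ has rank at most $p-1$, a closed condition. Conversely, a linear map of such rank is collapsing. This proves part 1.

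For part 2, choose a unit vector $\lambda$ orthogonal to the range of $Dg(0)$, with $\lambda^T w \ge 0$. Then $\lambda^T g$ is critical at $0$ and nonnegative on $M$, which gives (\ref{eqn:index}). The condition passes to limits because $\lambda$ and $\Pi$ range over compact sets.

Conversely, assume (\ref{eqn:index}). Rotate $\R^p$ so that $\lambda=e_p$, and write $P=(P',P_p)$. An arbitrarily small change to the linear part of $P'$ makes its kernel exactly $\Pi$. Also add a small positive multiple of $|z|^2$ to $P_p$. The zeros of $P'$ now form an $s$-dimensional manifold tangent to $\Pi$, on which $P_p$ has a local minimum at $0$. The altered map is collapsing.
\end{proof}

A real root therefore has order $1$, $2$ or $\infty$. Failure of (\ref{eqn:index}) for all $\lambda,\Pi$ is a known condition for openness in control theory: for every nonzero $\lambda$ orthogonal to the range of the Jacobian, the form $\lambda^TD^2P(0)$ has negative index on the kernel at least equal to the corank. See Agrachev and Sachkov \cite[chap.\ 20]{AS} and Arutyunov \cite{Arutyunov}. Over $\C$ every positive integer occurs as an order (section \ref{sec:holomorphic}).

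\begin{hypothesis}\label{hyp}
Items 1--3 are the standing assumptions for the equivalences. Items 4 and 5 are needed only for the third.
\begin{enumerate}
\item $F$ maps an open neighborhood of $(y_0,x_0)$ into $\K^p$, and $F(y_0,x_0)=0$.
\item The derivatives $D_1^iF$ with respect to $y$, $0 \le i \le k$, exist over $\K$ and are continuous in $(y,x)$.
\item $F(\cdot,x_0)$ is onto to order $k$, that is, $P_* = j^k_{y_0}F(\cdot,x_0) \notin \Sigma_k$.
\item $F$ is of class $C^k$ in $(y,x)$ jointly.
\item $D_2F(y_0,x_0)$ is one-to-one.
\end{enumerate}
\end{hypothesis}

\subsection{Truncated Problems with Equivalent Minimal Perturbations}\label{sec:truncations}

Three truncations of $F$ appear in \textbf{Table \ref{tab:truncations}}. Let $(P)$ be problem (\ref{eqn:mu}), and let $(P_i)$ be the same problem for $F^{(i)}$, with value $\mu_i(x)$. For $\K=\R$ and $k=1$ the truncations are the three linearizations of \cite{Grcar}, and by lemma \ref{lem:low} item 3 is the surjectivity assumed there. Each $F^{(i)}$ has the same jet $P_*$ as $F$, so it inherits hypotheses \hyps3.

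\begin{table}[h]
\caption{Truncations of $F$ at degree $k$, with $\Delta y=y-y_0$ and $\Delta x=x-x_0$. Under hypotheses \hyps3, $\mu_F \sim \mu_1 \sim \mu_2$. Under \hyps4, $\mu_3-\mu_F=o(\mu_F+|\Delta x|)$. Under \hyps5, $\mu_3 \sim \mu_F$.}
\label{tab:truncations}
\begin{center}
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|l|c|}
\hline
name & value & constraint function & theorem\\
\hline\hline
$(P_1)$ & $\mu_1$ & $F^{(1)} = \sum_{i \le k} \frac{1}{i!} D_1^iF(y_0,x)\,\Delta y^i$ & \ref{thm:first}\\
$(P_2)$ & $\mu_2$ & $F^{(2)} = \sum_{i<k} \frac{1}{i!} D_1^iF(y_0,x)\,\Delta y^i + \frac{1}{k!} D_1^kF(y_0,x_0)\,\Delta y^k$ & \ref{thm:second}\\
$(P_3)$ & $\mu_3$ & $F^{(3)} = \sum_{i \le k} \frac{1}{i!} D^iF(y_0,x_0)\,(\Delta y,\Delta x)^i$ & \ref{thm:third}\\
\hline
\end{tabular}
\end{center}
\end{table}

Related approximations have been studied for other purposes. For $k=1$ and the Euclidean norm, $\mu_1$ is the Sampson error, for which Rydell, Torres and Larsson \cite{RTL} give explicit bounds. Taubin \cite{Taubin} uses higher Taylor coefficients to estimate the distance to a plane curve. Ferrarotti, Fortuna and Wilson \cite{FFW} approximate one fixed analytic set by truncations of sufficiently high degree. The difficulty here is uniformity in $x$, because the perturbed equations can have singular roots of many kinds.

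\section{First Equivalence, $(P) \equiv (P_1)$}

The proof rests on one principle: if a map is small at the center of a ball and has no root in the ball, then one of its jets is close to $\Sigma_k$. The complex geometry behind it is in section \ref{sec:discs}, and the principle itself is in section \ref{sec:free}. Section \ref{sec:error} converts it to an error bound, from which the equivalence follows in section \ref{sec:proof}.

\subsection{Bounded Discs}\label{sec:discs}

In this subsection $\K=\C$, and $B$ is the open unit ball of $\C^m$. Bishop's compactness theorem \cite{Bishop}, \cite[sec.\ 15.5]{Chirka} is used in the following form.

\begin{theorem}[Limits of analytic sets]\label{thm:bishop}
Let $\Gamma_\nu$ be analytic subsets of pure dimension $m$ of an open set $X \subseteq \C^N$. Suppose their $2m$-dimensional volumes are uniformly bounded on each compact subset of $X$. Then a subsequence converges to a set $\Gamma$ that is empty or analytic of pure dimension $m$. Convergence means that every point of $\Gamma$ is a limit of points $\zeta_\nu \in \Gamma_\nu$, and that every accumulation point in $X$ of such points belongs to $\Gamma$.
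\end{theorem}

\begin{lemma}[Critical values]\label{lem:critical}
There is an integer $d=d(m,k)$ with the following property. If $\Phi:\C^m \to \C^m$ is a polynomial map of degree at most $k$ whose Jacobian determinant $h$ is not identically zero, then some nonzero polynomial of degree at most $d$ vanishes at all critical values of $\Phi$.
\end{lemma}

\begin{proof}
Let $V_d$ be the scalar polynomials of degree at most $d$, with $d \ge m$. Since $\deg h \le mk$, composition with $\Phi$ defines a linear map $V_d \to V_{kd}/hV_{kd-mk}$. The source has dimension at least $d^m/m!$. The target has dimension $\binom{kd+m}{m}-\binom{kd-mk+m}{m}=O(d^{m-1})$. For $d$ large in terms of $m$ and $k$, the kernel contains some $\Delta \ne 0$, and then $h$ divides $\Delta\circ\Phi$.
\end{proof}

The next lemma is the central one. No bound is assumed on the coefficients of the polynomials.

\begin{lemma}[Bounded discs]\label{lem:discs}
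Let $Q_\nu \in \Poly_k$ with $Q_\nu(0)=0$. Suppose that for every $\nu$, every $p$-dimensional subspace $L$, and every $0<t<1$, the sphere $\{z \in L : |z|=t\}$ contains a point where $|Q_\nu| \le 1$. Then, for a subsequence, there are a set $I$ of $s$ coordinates, an open ball $\Omega \subseteq \C^I$, and holomorphic maps $\gamma_\nu:\Omega \to B$, such that $\gamma_\nu(\xi)_I=\xi$ and the maps $Q_\nu\circ\gamma_\nu$ are uniformly bounded on $\Omega$.
\end{lemma}

\begin{proof}
(Step 1: the graphs converge.) Let $\Phi_\nu(z)=(z,Q_\nu(z))$ and $\Gamma_\nu=\Phi_\nu(B) \subseteq X = B\times\C^p$. For a set $J$ of $m$ coordinates of $\C^{m+p}$, let $\Phi_{\nu,J}$ consist of those components of $\Phi_\nu$. The volume element of $\Gamma_\nu$ is $\sum_J |\det D\Phi_{\nu,J}|^2$. By B\'ezout's theorem, $\Phi_{\nu,J}$ takes any one value at no more than $k^m$ noncritical points. After a change of variables in each term, the part of $\Gamma_\nu$ within distance $R$ of the origin is seen to have volume at most $\binom{m+p}{m}k^m$ times that of a ball of radius $R$ in $\C^m$. By theorem \ref{thm:bishop}, a subsequence converges to an analytic set $\Gamma$ of pure dimension $m$, which contains the origin.

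(Step 2: the limit is not a cylinder.) Let $\pi:\C^m\times\C^p \to \C^m$ be the projection. The claim is that $\pi|_\Gamma$ has rank at least $s$ at some regular point of $\Gamma$.

Otherwise the rank is at most $m-p$ at all regular points, so all their tangent spaces contain $\{0\}\times\C^p$. The constant vector fields in these directions are then tangent to the regular part of $\Gamma$. Thus if $(z,w)$ is regular, then $(z,w') \in \Gamma$ for all $w'$ near $w$, and hence for all $w'$ by the identity theorem. Regular points are dense and $\Gamma$ is closed in $X$. Therefore $\Gamma=V\times\C^p$, where $V \subseteq B$ is analytic of pure dimension $m-p$ and $0 \in V$.

For a generic $p$-dimensional subspace $L$, the origin is isolated in $V \cap L$. So some sphere $\{z \in L:|z|=t\}$ with $0<t<1$ misses $V$. By hypothesis this sphere contains points $z_\nu$ with $|Q_\nu(z_\nu)| \le 1$. The points $\Phi_\nu(z_\nu)$ have an accumulation point in $X$. It must lie in $\Gamma$, yet it is not in $V\times\C^p$. This contradiction proves the claim.

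(Step 3: the graphs are branched covers.) Let $\zeta$ be a regular point as claimed. Choose a set $I$ of $s$ coordinates of $\C^m$ that are independent on the tangent space at $\zeta$. Enlarge $I$ to a set $J$ of $m$ coordinates of $\C^{m+p}$ that are independent there. Write points as $(u,v)$, where $u$ comprises the coordinates in $J$. Near $\zeta$ the set $\Gamma$ is the graph of a holomorphic function of $u$. Hence there are open balls $U$ and $W$ with
\[
\zeta \in U\times W, \qquad \overline U\times\overline W \subseteq X, \qquad \Gamma \cap (\overline U\times\partial W)=\emptyset .
\]
For large $\nu$, the set $\Gamma_\nu$ meets $U\times W$ and misses $\overline U\times\partial W$. So the projection
\begin{equation}\label{eqn:cover}
\Gamma_\nu \cap (U\times W) \longrightarrow U
\end{equation}
is a proper holomorphic map between nonempty manifolds of dimension $m$. Its fibers are compact analytic subsets of $W$, hence finite. The map is therefore open as well as closed, so it is onto. In particular $\det D\Phi_{\nu,J}$ is not identically zero.

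(Step 4: one ball avoids all the branching.) By lemma \ref{lem:critical}, the critical values of (\ref{eqn:cover}) are zeros of a polynomial $\Delta_\nu$ of degree at most $d$, which may be scaled to have norm $1$. Pass to a subsequence with $\Delta_\nu \to \Delta \ne 0$. Choose a ball $U' \subseteq U$ on whose closure $\Delta$ has no zero. For large $\nu$ neither has $\Delta_\nu$, so (\ref{eqn:cover}) is an unbranched finite covering over $U'$. Since $U'$ is simply connected, the covering has a holomorphic section.

Restrict this section to the slice $\Omega$ of $U'$ on which the coordinates in $J \setminus I$ have their central values. The restriction has the form $(\gamma_\nu,Q_\nu\circ\gamma_\nu)$ with $\gamma_\nu(\xi)_I=\xi$, and its values lie in the bounded set $U\times W$.
\end{proof}

\subsection{Balls Without Roots}\label{sec:free}

For $k=1$ the next lemma is a form of the theorem of Graves \cite{Graves}. Its real case is a version of the second order open mapping theorems already cited, for which quantitative forms are known \cite{LRR}; the penalty argument is in the manner of \cite{Arutyunov}.

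In the complex case two devices come from Binyamini and Novikov \cite[cor.\ 14, proof of thm.\ 3]{BN}: combining a lower bound on spheres with Rouch\'e's theorem, and subtracting from a map its expansion along a curve. They treat square systems of multiplicity at most $k$. Lemma \ref{lem:discs} makes it possible to dispense with the multiplicity and to reach the exact condition in any dimensions $m \ge p$.

Rouch\'e's theorem \cite[sec.\ 10.3]{Chirka} says the following. If $g$ and $Q$ are holomorphic maps into $\C^p$ near a closed ball of $\C^p$, and $|g-Q|<|Q|$ on its boundary, then they have the same finite number of zeros in the ball, counted with multiplicity.

\begin{lemma}[Balls without roots]\label{lem:free}
There is a constant $C_0=C_0(m,p,k)>0$ with the following property. Let $g$ be a map into $\K^p$ of class $C^k$ near the closed ball $\overline B_r(a) \subseteq \K^m$, with no root in that ball, and let
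\[
\beta = r^{-k}|g(a)| + \max_{y \in \overline B_r(a)} |D^kg(y)-D^kg(a)| .
\]
Then there are $b \in B_r(a)$ and $S \in \Sigma_k$ such that
\begin{equation}\label{eqn:free}
\big| (j^k_bg-S)^{[i]} \big| \le C_0\,\beta\, r^{k-i}, \qquad 0 \le i \le k .
\end{equation}
\end{lemma}

\begin{proof}
Replace $g$ by $g(a+rz)/(\beta r^k)$. Since $\Sigma_k$ is invariant under such scalings, it may be assumed that $a=0$ and $r=\beta=1$. What must be shown is that $\dist(j_b^kg,\Sigma_k) \le C_0$ for some $b$ in the open unit ball $B$.

(Part 1: $\K=\C$.) If no constant works, there are maps $g_\nu$ as described with
\begin{equation}\label{eqn:far}
\dist(j^k_bg_\nu,\Sigma_k) \ge \nu \quad \mbox{for all } b \in B .
\end{equation}
Let $Q_\nu=j_0^kg_\nu-g_\nu(0)$. Because $\beta=1$, Taylor's theorem bounds $g_\nu-Q_\nu$ and its derivatives through order $k$ by $1$ on $\overline B$. Suppose $|Q_\nu|>1$ on a sphere $\{z \in L:|z|=t\}$, with $\dim L=p$ and $0<t<1$. Since $Q_\nu(0)=0$, Rouch\'e's theorem in $L$ would give a root of $g_\nu$. There is none, so lemma \ref{lem:discs} applies.

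Let $\xi_0$ be the center of $\Omega$, let $b_\nu=\gamma_\nu(\xi_0)$, and define, near $b_\nu$,
\[
h_\nu(z)=Q_\nu(z)-(Q_\nu\circ\gamma_\nu)(z_I) .
\]
This map vanishes on the $s$-dimensional manifold $\gamma_\nu(\Omega)$, so $j^k_{b_\nu}h_\nu \in \Sigma_k$. By Cauchy's estimates on the fixed ball $\Omega$, the jets at $b_\nu$ of $Q_\nu-h_\nu$ are bounded independently of $\nu$. So are those of $g_\nu-Q_\nu$. This contradicts (\ref{eqn:far}).

(Part 2: $\K=\R$.) The function $\psi(z)=|g(z)|+2|z|^2$ is at most $1$ at the origin and at least $2$ on $\partial B$. It therefore attains its minimum over $\overline B$ at some $b \in B$. Put
\[
\lambda=g(b)/|g(b)|, \qquad h(z)=g(z)+\big(2|z|^2-\psi(b)\big)\lambda .
\]
Then $h(b)=0$ and $|j_b^kg-j_b^kh| \le 4$. Also $\lambda^TDh(b)=D\psi(b)=0$, so $\ker Dh(b)$ has dimension at least $s$. For $k=1$ this shows $j^1_bh \in \Sigma_1$.

For $k \ge 2$, let $v \in \ker Dh(b)$. Then $Dg(b)v$ is parallel to $\lambda$, so
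\[
0 \le D^2\psi(b)(v,v) = \lambda^TD^2h(b)(v,v)+\frac{|Dg(b)v|^2-(\lambda^TDg(b)v)^2}{|g(b)|} = \lambda^TD^2h(b)(v,v).
\]
Thus $j_b^kh \in \Sigma_k$ by lemma \ref{lem:low}.
\end{proof}

\subsection{Uniform Error Bound}\label{sec:error}

Say that $G$ has an \emph{error bound} of degree $q$ with constant $K$ if, for all $(a,x)$ in some neighborhood of $(y_0,x_0)$, the map $G(\cdot,x)$ has a root $y$ with
\[
\|y-a\| \le K\,|G(a,x)|^{1/q} .
\]
Sufficient conditions for estimates with fractional exponents are given by Frankowska \cite{Frankowska} and, at a fixed base point, by Roubal \cite{Roubal}. In the following version the distance to $\Sigma_k$ takes the place of the matrix lower bound in \cite{Grcar}.

\begin{lemma}[Uniform error bound]\label{lem:error}
Under hypotheses \hyps3, $F$ has an error bound of degree $k$. For the Euclidean norm the constant may be taken to be $(2C_0/\sigma)^{1/k}$, where $\sigma=\dist(P_*,\Sigma_k)$.
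\end{lemma}

\begin{proof}
Norms on $\K^m$ are equivalent, so it suffices to treat the Euclidean one. If the assertion fails, there are $(a_\nu,x_\nu) \to (y_0,x_0)$ such that $F(\cdot,x_\nu)$ has no root in the closed ball about $a_\nu$ of radius
\[
r_\nu=\big(2C_0|F(a_\nu,x_\nu)|/\sigma\big)^{1/k} .
\]
These radii are positive and tend to $0$. In lemma \ref{lem:free}, $\beta_\nu \to \sigma/(2C_0)$ because $D_1^kF$ is continuous. Once $r_\nu \le 1$, that lemma gives points $b_\nu \to y_0$ with $\dist(j^k_{b_\nu}F(\cdot,x_\nu),\Sigma_k) \le C_0\beta_\nu$. The jets converge to $P_*$, so $\sigma \le \sigma/2$, which is impossible.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $G$ and $H$ be continuous near $(y_0,x_0)$ and vanish there. Suppose both have error bounds of degree $q$ with constant $K$. Then $\mu_G(x)$ and $\mu_H(x)$ are attained for $x$ near $x_0$, and they tend to $0$ as $x \to x_0$. For each such $x$ there is a $y$ with $\|y-y_0\|=\min\{\mu_G(x),\mu_H(x)\}$ and
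\begin{equation}\label{eqn:compare}
|\mu_G(x)-\mu_H(x)| \le K\,|G(y,x)-H(y,x)|^{1/q} .
\end{equation}
\end{lemma}

\begin{proof}
The choice $a=y_0$ gives $\mu_G(x) \le K|G(y_0,x)|^{1/q} \to 0$. The infimum is attained because the roots in a small closed ball form a compact set. The same holds for $H$. Suppose, by symmetry, that $\mu_G(x) \le \mu_H(x)$, and let $y$ attain $\mu_G(x)$. For $x$ near $x_0$ the error bound for $H$ applies at $(y,x)$. It gives $\mu_H(x) \le \mu_G(x)+K|H(y,x)|^{1/q}$, and $G(y,x)=0$.
\end{proof}

\subsection{Proof of the First Equivalence}\label{sec:proof}
\quad

\begin{theorem}[$(P) \equiv (P_1)$]\label{thm:first}
Under hypotheses \hyps3, problems $(P)$ and $(P_1)$ have minimizers for all $x$ near $x_0$, and $\mu_F \sim \mu_1$.

Suppose also that item 2 holds through order $d+1$ for some $d \ge k$, and that $F^{(1)}$ is formed with degree $d$ in place of $k$. Then $|\mu_F-\mu_1|=O(\mu_F^{(d+1)/k})$.
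\end{theorem}

\begin{proof}
By lemma \ref{lem:error}, $F$ and $F^{(1)}$ have error bounds of degree $k$ with a common constant $K$. Let $\epsilon>0$. By Taylor's theorem and the continuity of $D_1^kF$,
\[
|F(y,x)-F^{(1)}(y,x)| \le (\epsilon/K)^k\,\|\Delta y\|^k
\]
near $(y_0,x_0)$. Then (\ref{eqn:compare}) gives $|\mu_F-\mu_1| \le \epsilon\min\{\mu_F,\mu_1\}$ near $x_0$.

The truncation of degree $d$ also satisfies hypotheses \hyps3 with the original $k$. It differs from $F$ by $O(\|\Delta y\|^{d+1})$ uniformly in $x$, so (\ref{eqn:compare}) gives the last statement.
\end{proof}

The exponent $(d+1)/k$ cannot be raised in general. Over $\C$ let $F(y,x)=(x-y)^k-y^{d+1}$ and $y_0=x_0=0$. For small $x>0$ the truncation of degree $d$ has $\mu_1=x$, while $F$ has a root $0<y<x$. Hence $\mu_1-\mu_F \ge x-y=y^{(d+1)/k} \ge \mu_F^{(d+1)/k}$.

\section{Second Equivalence, $(P_1) \equiv (P_2)$}

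The second equivalence allows the terms of highest degree to be evaluated once, at $x_0$.

\begin{theorem}[$(P_1) \equiv (P_2)$]\label{thm:second}
Under hypotheses \hyps3, problem $(P_2)$ has minimizers for all $x$ near $x_0$, and $\mu_1 \sim \mu_2$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:error} and \ref{lem:compare} apply to $F^{(1)}$ and $F^{(2)}$, whose difference is
\[
\tfrac{1}{k!}\big[D_1^kF(y_0,x)-D_1^kF(y_0,x_0)\big]\Delta y^k .
\]
Thus for some constant $C$,
\[
|\mu_1(x)-\mu_2(x)| \le C\,|D_1^kF(y_0,x)-D_1^kF(y_0,x_0)|^{1/k}\min\{\mu_1(x),\mu_2(x)\} ,
\]
and the factor multiplying the minimum tends to $0$.
\end{proof}

\section{Third Equivalence, $(P) \equiv (P_3)$}

The last truncation is polynomial in the parameter as well.

\begin{theorem}[$(P) \equiv (P_3)$]\label{thm:third}
Under hypotheses \hyps4, problem $(P_3)$ has minimizers for all $x$ near $x_0$, and
\begin{equation}\label{eqn:third}
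\mu_F(x)-\mu_3(x)=o\big(\mu_F(x)+|\Delta x|\big) .
\end{equation}
For $k=1$ the two values are differentially equivalent. For any $k$, under hypotheses \hyps5, $\mu_F \sim \mu_3$.
\end{theorem}

\begin{proof}
Taylor's theorem gives $F-F^{(3)}=o\big((\|\Delta y\|+|\Delta x|)^k\big)$, so (\ref{eqn:third}) follows from lemmas \ref{lem:error} and \ref{lem:compare}. If $k=1$, then $\mu_F(x) \le K|F(y_0,x)|=O(|\Delta x|)$, which gives differential equivalence.

If $D_2F(y_0,x_0)$ is one-to-one, then $|\Delta x|=O(|F(y_0,x)|)$. For $y$ attaining $\mu_F(x)$, the mean value inequality gives $|F(y_0,x)|=|F(y_0,x)-F(y,x)|=O(\mu_F(x))$. So the right side of (\ref{eqn:third}) is $o(\mu_F(x))$.
\end{proof}

\section{Necessity of the Hypothesis}

Take $y_0=0$ in this section. The counterexamples are built from maps whose values avoid a cone.

\begin{lemma}[Omitted cones]\label{lem:cone}
Every member of $\Sigma_k$ is a limit of jets $j_0^kg$ of analytic maps with $g(0)=0$ that have the following property. For some vector $w$ and some $\theta>0$,
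\begin{equation}\label{eqn:cone}
|g(z)+\eta w| \ge \theta\eta \quad \mbox{for all } \eta \ge 0 \mbox{ and all } z \mbox{ in a fixed neighborhood of } 0 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to approximate a collapsing map $g$. Take $M$ and $w$ as in definition \ref{def:collapse}, where $w \ne 0$ may be assumed. Near $0$ write $M=\{u=0\}$ for a submersion $u$ into $\K^{p-1}$. Since $Dg(0)$ annihilates the tangent space of $M$, there is a matrix $A$ with $Dg(0)=A\,Du(0)$. Choose an arbitrarily small matrix $E$ so that $w$ and the columns of $A+E$ form a basis of $\K^p$. Replace $g$ by $g+Eu$, which leaves it unchanged on $M$.

In this basis, with $w$ last, $g=(g',g_p)$, where $Dg'(0)=Du(0)$. On $M$, $g'=0$ and $g_p \ge 0$. Hence $M=\{g'=0\}$ near $0$, and each small $z$ is within $O(|g'(z)|)$ of some $\tilde z \in M$. Therefore
\[
\eta \le g_p(\tilde z)+\eta \le |g_p(z)+\eta|+C|g'(z)|
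\]
for a constant $C$, which gives (\ref{eqn:cone}).
\end{proof}

\begin{theorem}[Necessity]\label{thm:converse}
Let $f$ be of class $C^k$ near $0$, with $j_0^kf \in \Sigma_k$. Define
\[
F(y,x)=f(y)+x(y), \qquad x \in \Poly_k, \qquad x_0=0 .
\]
For every $N>0$ there are arbitrarily small $x$ and $x'$, differing only in their terms of degree $k$, with $\mu_F(x)>N\mu_F(x')$. Consequently no function of the terms of $x$ of degree less than $k$ approximates $\mu_F$ within a constant factor near $x_0$. In particular $\mu_F \not\sim \mu_2$.
\end{theorem}

\begin{proof}
Let $\epsilon>0$. By lemma \ref{lem:cone} choose $g$ and $w$ satisfying (\ref{eqn:cone}), with $|j_0^kg-j_0^kf|<\epsilon$. Rescale $w$ and $\theta$ so that $|w|<\epsilon$. For small $t>0$ let $b=te_1$, and define the polynomials
\[
x(y)=(j_0^kg-j_b^kf)(y-b)+t^kw, \qquad x'(y)=x(y)-y_1^k\,w .
\]
As $t \to 0$, $x \to j_0^kg-j_0^kf$, so both have norm less than $2\epsilon$ for small $t$. Substitution gives $F(b,x')=0$. Hence $\mu_F(x') \le \|b\|$.

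On the other hand, uniformly for $\|y\| \le (N+1)\|b\|$, Taylor's theorem gives
\[
F(y,x) = \big[f(y)-j_b^kf\,(y-b)\big]+j_0^kg\,(y-b)+t^kw = g(y-b)+t^kw+o(t^k) .
\]
By (\ref{eqn:cone}) this has norm at least $\theta t^k-o(t^k)$, which is positive for small $t$. So $\mu_F(x) \ge (N+1)\|b\|>N\mu_F(x')$. Finally, $F^{(2)}$ is the same for $x$ as for $x'$.
\end{proof}

For analytic equations the first equivalence by itself can hold one degree earlier than the second. This too is decided exactly.

\begin{theorem}[The first equivalence alone]\label{thm:alone}
Let $P_* \in \Poly_k$ with $P_*(0)=0$. The relation $\mu_F \sim \mu_1$ holds for every analytic $F$ with $j_0^kF(\cdot,x_0)=P_*$ if and only if no member of $\Sigma_{k+1}$ truncates to $P_*$. When $\K=\R$ or $k=1$, this condition is the same as $P_* \notin \Sigma_k$.
\end{theorem}

\begin{proof}
Suppose $f \in \Sigma_{k+1}$ truncates to $P_*$. Apply theorem \ref{thm:converse} with $k+1$ in place of $k$. The parameters $x$ and $x'$ give the same truncation $F^{(1)}$ of degree $k$, so $\mu_F \not\sim \mu_1$.

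Suppose there is no such $f$. The claim is that $F$ has an error bound of degree $k+1$ with \emph{every} constant $K>0$. It suffices to use the Euclidean norm. If the claim fails, there are $(a_\nu,x_\nu) \to (0,x_0)$ such that $F(\cdot,x_\nu)$ has no root within $r_\nu=K|F(a_\nu,x_\nu)|^{1/(k+1)}$ of $a_\nu$. Apply lemma \ref{lem:free} with $k+1$ in place of $k$. The $\beta_\nu$ are bounded and $r_\nu \to 0$. By (\ref{eqn:free}), the resulting $S_\nu \in \Sigma_{k+1}$ are bounded, and their truncations converge to $P_*$. Any accumulation point of them is an excluded $f$. This proves the claim, which applies equally to $F^{(1)}$.

Since $|F-F^{(1)}| \le C\|y\|^{k+1}$ near $(0,x_0)$, lemma \ref{lem:compare} gives
\[
|\mu_F-\mu_1| \le KC^{1/(k+1)}\min\{\mu_F,\mu_1\}
\]
near $x_0$, for every $K>0$. Thus $\mu_F \sim \mu_1$.

For the last statement, truncation maps $\Sigma_{k+1}$ into $\Sigma_k$. Conversely $\Sigma_k \subseteq \Sigma_{k+1}$ if $k=1$, because members of $\Sigma_1$ are collapsing, and also if $\K=\R$, by lemma \ref{lem:low}.
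\end{proof}

\section{The Order of a Holomorphic Root}\label{sec:holomorphic}

It remains to find how large $\kappa$ is. Here $\K=\C$, $y_0=0$, and $f$ is holomorphic with $f(0)=0$. The corank of $f$ is $c=p-\mathop{\rm rank}Df(0)$.

\subsection{Finiteness}

For a $p$-dimensional subspace $L$, let $\Oh_L$ be the ring of holomorphic germs on $L$ at $0$, with maximal ideal $\mm$. The \emph{multiplicity} $e$ is the least value of $\dim \Oh_L/(f|_L)$ over all $L$. It is finite exactly when $f^{-1}(0)$ has dimension $m-p$ at $0$. Because $c$ combinations of the components vanish to second order, $e \ge 2^c$.

Adamus and Seyedinejad \cite{AdS} show that having the expected dimension is determined by a finite jet. The rank test in the next proof is the one behind the multiplicity operators of \cite[sec.\ 2]{BN}.

\begin{theorem}[Finite order]\label{thm:finite}
The order $\kappa$ is finite if and only if $f^{-1}(0)$ has dimension $m-p$ at $0$. In that case $\kappa \le e$.
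\end{theorem}

\begin{proof}
The dimension is always at least $m-p$. If it is larger, there are regular points $a \to 0$ of a component of dimension at least $s$. The maps $f(a+\cdot)$ are collapsing, so $j_0^kf \in \Sigma_k$ for every $k$.

Otherwise let $L$ attain $e$. For $P \in \Poly_k$ put $\ell(P)=\dim \Oh_L/((P|_L)+\mm^{k+1})$. This is the corank of a matrix that depends linearly on $P$, so the condition $\ell(P)>k$ is closed. If $g$ is collapsing, then it vanishes on $M \cap L$, whose dimension is at least $1$. So the ideal $(g|_L)$ contains no power of $\mm$. By Nakayama's lemma the ideals $(g|_L)+\mm^i$, $0 \le i \le k+1$, decrease strictly. Hence $\ell>k$ on $\Sigma_k$. For $k=e$ it follows from $\ell(j_0^ef) \le e$ that $j_0^ef \notin \Sigma_e$.
\end{proof}

\subsection{Upper Bound for Generic Roots}

Let $\Poly_k^0$ consist of the $P \in \Poly_k$ with $P(0)=0$. Write $P=(P',P_p)$ and $z=(v,v') \in \C^s\times\C^{p-1}$. Let ${\mathcal U} \subseteq \Poly_k^0$ be the open set where $\partial P'/\partial v'$ is invertible at $0$. For $P \in {\mathcal U}$, the implicit function theorem parameterizes the zeros of $P'$ as $\gamma_P(v)=(v,\phi_P(v))$. Define the reduced jet
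\[
\rho(P)=j_0^k(P_p\circ\gamma_P) .
\]
The map $\rho$ is holomorphic. The same construction applied to a germ $g$ with $j_0^kg \in {\mathcal U}$ yields $\rho(j_0^kg)$, since only derivatives through order $k$ are involved.

\begin{lemma}[Structure of $\Sigma_k$]\label{lem:variety}
$\Sigma_k$ is an irreducible algebraic variety of codimension $\binom{s+k}{k}-1$ in $\Poly_k^0$, and $\Sigma_k \cap {\mathcal U}=\rho^{-1}(0)$.
\end{lemma}

\begin{proof}
The collapsing maps are the products $Au$, where $u$ is a submersion into $\C^{p-1}$ vanishing at $0$, and $A$ is a holomorphic $p\times(p-1)$ matrix. So $\Sigma_k$ is the closure of the image of the polynomial map $(j_0^kA,j_0^ku) \mapsto j_0^k(Au)$, defined on a vector space. The image is constructible by Chevalley's theorem, so its closure is an irreducible variety.

If $g$ is collapsing and $j_0^kg \in {\mathcal U}$, then $M=\{g'=0\}$ by dimension, so $\rho(j_0^kg)=0$. By continuity $\rho$ vanishes on $\Sigma_k \cap {\mathcal U}$. Conversely, if $\rho(P)=0$, then $(P',\,P_p-P_p(\gamma_P(v)))$ is collapsing and has jet $P$. Finally, adding a polynomial in $v$ to $P_p$ adds the same polynomial to $\rho(P)$. So $\rho$ is a submersion onto a space of dimension $\binom{s+k}{k}-1$.
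\end{proof}

The bound $\kappa \le e$ can be attained. For $f=(z_1^{d_1},\dots,z_p^{d_p})$ on $\C^p$, the nearby map
\[
(z_1^{d_1}-\epsilon z_2,\;\dots,\;z_{p-1}^{d_{p-1}}-\epsilon z_p,\;z_p^{d_p})
\]
has $\rho=0$ for $k<d_1\cdots d_p$. Therefore $\kappa=e=d_1\cdots d_p$. Thus two quadratic equations $(z_1^2,z_2^2)$ have order $4$. Adding quartic terms to them leaves $e=4$, so by theorem \ref{thm:alone} the cubic $F^{(1)}$ is already asymptotically exact for analytic $F$.

Generic roots of large corank behave much better. The dimension count in the next proof is akin to those by which Granger \cite{Granger} found complete intersections that are not limits of curvilinear schemes.

\begin{theorem}[Generic upper bound]\label{thm:upper}
Let $2 \le c \le p$, and suppose $\binom{s+k}{k}>c\,(s-1+c)$. Then $\kappa \le k$ for all $f$ whose $k$-jets lie in a dense Zariski open subset of the jets of corank $c$. In particular, for generic roots of corank $c$, $\kappa \le c^2$ if $m=p$, and $\kappa=2$ if $s \ge 3c$.
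\end{theorem}

\begin{proof}
The jets of corank at least $c$ form an irreducible variety $R_c \subseteq \Poly_k^0$ of codimension $c\,(s-1+c)$. It differs from $\Sigma_k$ because it misses ${\mathcal U}$. If it were contained in the irreducible variety $\Sigma_k$, its codimension would therefore exceed $\binom{s+k}{k}-1$, contrary to assumption. So $R_c \cap \Sigma_k$ is a proper subvariety of $R_c$.

For $s=1$ the inequality reads $k+1>c^2$. For $k=2$ and $s \ge 3c$ it holds because $c\,(s-1+c)<4s^2/9$.
\end{proof}

\subsection{Lower Bound for Square Systems}

The bound $c^2$ has the correct leading term.

\begin{theorem}[Lower bound]\label{thm:lower}
If $m=p$ and $f$ has corank $c \ge 2$, then $\kappa \ge (c-1)^2+2$.
\end{theorem}

\begin{proof}
Let $k=(c-1)^2+1$. It must be shown that $j_0^kf \in \Sigma_k$.

(Step 1: reduction to $m=p=c$.) In suitable coordinates $f(u,z)=(u,\tilde f(u,z))$, with $z \in \C^c$ and $D_z\tilde f(0,0)=0$. Suppose collapsing maps $g_\nu$ on $\C^c$ have $k$-jets converging to that of $\tilde f(0,\cdot)$. Then the maps $(u,\,\tilde f(u,z)-\tilde f(0,z)+g_\nu(z))$ are collapsing, and their $k$-jets converge to that of $f$. So it suffices to show, for $m=p=c$, that $\Sigma_k$ contains the vector space $R_c$ of jets without constant or linear terms.

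(Step 2: quadrics through a curve.) Let $\gamma(t)=(t,t^2,\dots,t^c)$, whose closure is the rational normal curve in ${\mathbb P}^c$. Write $\Oh(i)$ for the line bundle of degree $i$ on this curve, so the hyperplane bundle is $\Oh(c)$. The normal bundle ${\mathcal N}$ has rank $c-1$ and degree $c(c+1)-2$.

The ideal of the curve is generated by quadrics, so their differentials generate ${\mathcal N}^*\otimes\Oh(2c)$. Already $c$ general quadrics generate it, because the rank deficient $c\times(c-1)$ matrices have codimension $2$ and the base is a curve. Dualizing gives an exact sequence of vector bundles
\[
0 \longrightarrow {\mathcal N}\otimes\Oh(-2c) \longrightarrow \Oh^{\oplus c} \stackrel{\lambda}{\longrightarrow} \Oh(d) \longrightarrow 0 ,
\]
in which $d=2c(c-1)-\deg{\mathcal N}=(c-1)(c-2)$.

By the Euler sequence, ${\mathcal N}\otimes\Oh(-c)$ is generated by global sections. It is thus a sum of line bundles of nonnegative degrees, so $H^1({\mathcal N}\otimes\Oh(-c-1))=0$. Tensoring the exact sequence with $\Oh(c-1)$ now shows that $\lambda$ maps $H^0(\Oh(c-1))^{\oplus c}$ onto $H^0(\Oh(d+c-1))$. Here $d+c-1=k-1$.

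In affine terms, the $c$ quadrics form a map $G \in \Poly_2^0$ with $G\circ\gamma=0$, and $DG(\gamma(t))$ has rank $c-1$. The map $\lambda$ is a nowhere zero row of polynomials with $\lambda(t)\,DG(\gamma(t))=0$. The surjectivity just proved says
\begin{equation}\label{eqn:span}
\{\lambda(t)\,E\,\gamma(t) : E \in \C^{c\times c}\}=\mathop{\rm span}\{t,t^2,\dots,t^k\} .
\end{equation}

(Step 3: linear terms control the reduced jet.) The kernel of $DG(0)$ is spanned by $e_1$. After reordering the components of $G$, therefore, $G \in {\mathcal U}$, $\gamma_G=\gamma$, $\rho(G)=0$, and $\lambda_c(0) \ne 0$. For $P(z)=G(z)+\epsilon Ez$, the definition of $\gamma_P$ gives $P(\gamma_P(t))=h_\epsilon(t)\,e_c$, where $\rho(P)=j_0^kh_\epsilon$. Differentiate at $\epsilon=0$ and multiply by $\lambda(t)$. The term containing $DG$ drops out, leaving
\[
\lambda(t)\,E\,\gamma(t)=\lambda_c(t)\,\partial_\epsilon h_\epsilon(t)\big|_{\epsilon=0} .
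\]
By (\ref{eqn:span}), and because $\lambda_c(0) \ne 0$, the derivative of $\rho$ at $G$ with respect to the linear terms is onto. The implicit function theorem and lemma \ref{lem:variety} then show the following: for every $H \in R_c$ near $G^{[2]}$ there is a linear map $A$ near $G^{[1]}$ with $A+H \in \Sigma_k$.

(Step 4: rescaling.) Let $P \in R_c$ have $P^{[2]}$ near $G^{[2]}$. For small $\tau>0$ the polynomial $H_\tau(z)=\tau^{-2}P(\tau z)$ is near $G^{[2]}$. So $A_\tau+H_\tau \in \Sigma_k$ for linear maps $A_\tau$ that are bounded as $\tau \to 0$. Undoing the scaling gives $\tau A_\tau+P \in \Sigma_k$, and in the limit $P \in \Sigma_k$. Thus the algebraic variety $\Sigma_k$ contains a nonempty open subset of the vector space $R_c$, and hence all of it.
\end{proof}

\section{Summary}

Let $f$ be a real $C^k$ or holomorphic map from $m$ unknowns to $p \le m$ values, with $f(y_0)=0$. By theorems \ref{thm:first}, \ref{thm:second} and \ref{thm:converse}, these statements are equivalent:
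\begin{enumerate}
\item $f$ is onto to order $k$ at $y_0$.
\item $\mu_F \sim \mu_1 \sim \mu_2$ for every $F$ that satisfies hypotheses \hyps2 with $F(\cdot,x_0)=f$.
\item For every such $F$, the ratio of $\mu_F$ to $\mu_2$ is bounded above and below, in the sense that $C^{-1}\mu_2 \le \mu_F \le C\mu_2$ near $x_0$ for some $C>0$.
\end{enumerate}
The least degree for which they hold is given in \textbf{Table \ref{tab:orders}}. For example, a generic square holomorphic system of corank $10$ needs a degree between $83$ and $100$, whereas its multiplicity is at least $1024$.

\begin{table}[h]
\caption{The order $\kappa$ of a root. Here $c$ is the corank of the Jacobian, $s=m-p+1$, and $e$ is the multiplicity.}
\label{tab:orders}
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c|}
\hline
field & equations & order\\
\hline\hline
$\R$, $\C$ & $c=0$ & $1$\\
\hline
$\R$ & $c \ge 1$, no $\lambda,\Pi$ satisfy (\ref{eqn:index}) & $2$\\
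$\R$ & some $\lambda,\Pi$ satisfy (\ref{eqn:index}) & $\infty$\\
\hline
$\C$ & roots of dimension $m-p$ & $\le e$\\
$\C$ & roots of dimension greater than $m-p$ & $\infty$\\
$\C$ & $(z_1^{d_1},\dots,z_p^{d_p})$, $m=p$ & $d_1\cdots d_p$\\
$\C$ & $m=p$, any root of corank $c \ge 2$ & $\ge (c-1)^2+2$\\
$\C$ & $m=p$, generic root of corank $c \ge 2$ & $\le c^2$\\
$\C$ & $s \ge 3c$, generic root of corank $c \ge 2$ & $2$\\
\hline
\end{tabular}
\end{center}
\end{table}

Three limitations should be noted. Necessity refers to all parameterizations of $f$, and a particular one may permit a lower degree. For $k \ge 2$ the truncated problems are generally not convex, so no counterpart of the dual formulas in \cite{Grcar} is claimed. The generic order of square systems is located only within the stated bounds.

\appendix

\section{Nomenclature and Notation}

The following conventions apply in all sections.
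\begin{enumerate}
\item The \textbf{partial derivatives} $D_1$ and $D_2$ are with respect to $y$ and $x$. The expression $D^ig(a)z^i$ is the $i$-linear derivative evaluated at $(z,\dots,z)$, and $|D^ig(a)|$ is its operator norm.
\item The open and closed \textbf{Euclidean balls} of center $a$ and radius $r$ are $B_r(a)$ and $\overline B_r(a)$. The \textbf{coordinate vectors} are $e_1,e_2,\dots$, and $z_I$ lists the coordinates of $z$ with indices in $I$.
\item \textbf{Dimensions} of subspaces, manifolds and varieties are taken over $\K$.
\item A \textbf{generic} root of corank $c$ is one whose jet, of the order in question, lies in a certain dense Zariski open subset of the jets of corank $c$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AdS} J. Adamus and H. Seyedinejad, \emph{Finite determinacy and stability of flatness of analytic mappings}, arXiv:1407.0229.

\bibitem{AS} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, Berlin, 2004.

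\bibitem{Arutyunov} A. V. Arutyunov, \emph{Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, Dordrecht, 2000.

\bibitem{BN} G. Binyamini and D. Novikov, \emph{Multiplicity operators}, arXiv:1309.1868.

\bibitem{Bishop} E. Bishop, \emph{Conditions for the analyticity of certain sets}, Michigan Math. J., 11 (1964), pp.\ 289--304.

\bibitem{Chirka} E. M. Chirka, \emph{Complex Analytic Sets}, Kluwer, Dordrecht, 1989.

\bibitem{FFW} M. Ferrarotti, E. Fortuna, and L. Wilson, \emph{Tangential approximation of analytic sets}, arXiv:1905.06441.

\bibitem{Frankowska} H. Frankowska, \emph{High order inverse function theorems}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 6 (1989), suppl., pp.\ 283--303.

\bibitem{Granger} M. Granger, \emph{G\'eom\'etrie des sch\'emas de Hilbert ponctuels}, M\'em. Soc. Math. France, 8 (1983).

\bibitem{Graves} L. M. Graves, \emph{Some mapping theorems}, Duke Math. J., 17 (1950), pp.\ 111--114.

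\bibitem{Grcar} J. F. Grcar, \emph{Minimal perturbations to roots of parameterized equations}, arXiv preprint, May 2010.

\bibitem{LRR} A. Lazrag, L. Rifford, and R. Ruggiero, \emph{Franks' lemma for $C^2$-Ma\~n\'e perturbations of Riemannian metrics and applications to persistence}, arXiv:1502.01145.

\bibitem{Roubal} T. Roubal, \emph{Anisotropic higher-order semiregularity of degenerate generalized equations}, arXiv:2607.29114.

\bibitem{RTL} F. Rydell, A. Torres, and V. Larsson, \emph{Revisiting Sampson approximations for geometric estimation problems}, arXiv:2401.07114.

\bibitem{Taubin} G. Taubin, \emph{Distance approximations for rasterizing implicit curves}, ACM Trans. Graphics, 13 (1994), pp.\ 3--42.

\end{thebibliography}

\end{document}
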